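\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,times}
\usepackage[round]{natbib}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\infnorm}[1]{\lVert #1 \rVert_{\infty}}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_{2}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Sharp Phase Diagram for Inductive Robust PCA\\ with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive robust PCA, a low-rank matrix whose columns and rows lie in two known feature spaces must be separated from sparse corruptions. How many adversarial corruptions per column and per row can given features absorb, and how many can an efficient algorithm remove? Existing guarantees rest on incoherence and stop at a fraction of order $1/d$ or $1/r$, where $d$ is the feature dimension and $r$ is the rank. We answer both questions for bounded rank, with no incoherence, conditioning or randomness assumption. Compare the corruptions per column and per row with half the minimum distance of the corresponding feature space. Recovery is possible if and only if \emph{at least one} side is below this limit. If \emph{both} sides are below it, by any fixed relative margin, we recover the matrix exactly in polynomial time, for every pair of feature matrices and stably under noise. If only one side is below it, the solution is unique but NP-hard to find under randomized reductions. For features in general position with $d\ll n$, the tolerated fraction is any constant below $1/2$, and the degree of the running time does not depend on the rank.
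\end{abstract}

\section{INTRODUCTION}
\textit{Robust PCA} asks for the decomposition of a data matrix into a low-rank part and a sparse part of arbitrary magnitude. In its \textit{inductive} version we also receive feature matrices $F_1\in\R^{d_1\times n_1}$ and $F_2\in\R^{d_2\times n_2}$, and the data are
\begin{equation}
\label{eqn:model}
M=L^*+S^*,\qquad L^*=F_1^\top W^*F_2,\qquad \rank(W^*)\le r .
\end{equation}
An adversary who knows everything chooses $S^*$, with at most $z_1$ non-zeros in each column and at most $z_2$ in each row. The task is to find $L^*$.

\citet{nrt} asked whether features make this problem easier. For $n\times n$ matrices with $d$ incoherent features on each side, they proved recovery from $O(n/d)$ corruptions per row and column. They left open whether the dependence on $d$, on the condition number of the features and on the target accuracy can be removed, and what the minimax rates are. This paper determines the best possible corruption rate for every pair of feature matrices, and the exact boundary of polynomial-time recovery at bounded rank.

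\begin{table}[t]
\centering\small
\caption{Recovery guarantees for $n_1=n_2=n$, $F_1=F_2$ and $z_1=z_2=z$, suppressing incoherence parameters and condition numbers. Here $\Delta$ is the minimum distance of the feature space, equal to $n-d+1$ in general position, and $\gamma>0$ is any constant. No method tolerates $z\ge\Delta/2$.}
\label{tab:summary}
\smallskip
\begin{tabular}{lccccc}
\hline
\textbf{Work} & Features & Incoherence & Support & Corruption & Polynomial time for\\
\hline
\citet{hsu} & no & of $L^*$ & adversarial & $z=O(n/r)$ & all $r$\\
\citet{netrapalli} & no & of $L^*$ & adversarial & $z=O(n/r)$ & all $r$\\
\citet{chiang} & yes & of both & random & $O(n^2)$ in total & all admissible $r$\\
\citet{nrt} & yes & of features & adversarial & $z=O(n/d)$ & all $r$\\
\citet{xue} & yes & of $L^*$ & row/column bound & $z=O(n/r^{1.5})$ & all $r$\\
\hline
\textbf{This work} & yes & none & adversarial & $z\le(\frac12-\gamma)\Delta$ & each fixed $r$\\
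\hline
\end{tabular}
\end{table}

\subsection{THE VALUE OF FEATURES: MOTIVATION}
Let $\F_\ell\subseteq\R^{n_\ell}$ be the row space of $F_\ell$. Its \textit{minimum distance} $\Delta_\ell$ is the least number of non-zero entries of a non-zero vector in $\F_\ell$. Incoherence gives only a weak lower bound on this quantity.

\begin{example}[\textbf{Equally incoherent features of very different value}]
\label{eg:two}
Describe each of $n$ users by membership in one of $d$ equal groups. Then $\Delta=n/d$. Alternatively, for odd $d$, place the users at equally spaced points of a circle and use the trigonometric polynomials of degree at most $(d-1)/2$. A non-zero one has at most $d-1$ zeros, so $\Delta=n-d+1$. In an orthonormal basis, both feature sets have incoherence constant and condition number $1$.
\end{example}

A single column with fewer than $\Delta_1/2$ outliers has a unique correction. Finding it is a $d_1$-dimensional robust regression, which is NP-hard even with far fewer outliers. One might expect the matrix problem to inherit this hardness. Our main result shows that it does so only when one of the two sides is overloaded.

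\begin{theorem}[\textbf{Phase diagram}]
\label{thm:main}
Fix $\alpha_1,\alpha_2>0$. Consider the instances $(M,F_1,F_2,z_1,z_2)$ of Equation~\eqref{eqn:model} with rational entries, $z_1\le\alpha_1\Delta_1$ and $z_2\le\alpha_2\Delta_2$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\alpha_1$ and $\alpha_2$ are both below $1/2$, then for every fixed $r$ a deterministic polynomial-time algorithm recovers $L^*$ exactly.
\item If exactly one of them is below $1/2$, then $L^*$ is unique. However, there is a constant $r$ for which no randomized polynomial-time algorithm recovers it on all instances, unless $\mathrm{NP}=\mathrm{RP}$.
\item If neither is below $1/2$, recovery is impossible. For every pair of feature matrices, budgets $z_1\ge\Delta_1/2$ and $z_2\ge\Delta_2/2$ allow two different matrices of rank at most one to produce the same $M$.
\end{enumerate}
\end{theorem}

\subsection{RELATED WORK}
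\paragraph{Transductive setting:} Without features, convex relaxation corrects a constant fraction of randomly placed corruptions \citep{candes}. Adversarial supports were studied by \citet{chandra}. For incoherent matrices the optimal order $n/r$ was reached by \citet{hsu} and, with a non-convex method, by \citet{netrapalli}.

\citet{cohen} give an approximation scheme for the rank-$r$ matrix that disagrees with $M$ in the fewest entries, in time $n^{2^{\mathrm{poly}(r/\epsilon)}}$. It is the closest precedent for our algorithm. Like them, we attach each row and column to a core of constant size, an idea that goes back to dense constraint satisfaction \citep{akk}. Their objective does not identify $L^*$ in our regime (Section~\ref{sec:rate}), and their method solves polynomial systems, whereas ours uses linear tests.

\paragraph{Inductive setting:} \citet{chiang} analyzed a convex program under random supports. \citet{nrt} and \citet{xue} gave non-convex methods; see Table~\ref{tab:summary}. These algorithms are practical at large rank, which ours is not.

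Equation~\eqref{eqn:model} is also a decoding problem for the product code $\F_1\otimes\F_2$. The decoder of \citet{ggr} starts from a sampled submatrix, but calls decoders for the two factors. \citet{abbe} need no such decoders and correct a limited total number of errors through erasure decoding, which is also our last step.

\paragraph{Hardness:} \citet{dms} proved hardness of decoding beyond half the minimum distance. \citet{kudria} recently proved randomized NP-hardness of bounded distance decoding at every fixed fraction of it. We claim no novelty for such one-sided hardness. We need a real version with special structure, and prove it in the appendix. The new step is to embed it in a matrix in which \emph{every} row has only $\Delta_2/2$ errors.

\subsection{OUR CONTRIBUTIONS}
\begin{enumerate}[nosep]
\item \textit{Assumptions (Section~\ref{sec:assume}):} The features and the low-rank matrix are arbitrary. Only the number of corruptions is restricted.
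\item \textit{Algorithm (Section~\ref{sec:algo}):} We locate clean entries using low rank alone, and only then use the features. No search takes place in dimension $d$.
\item \textit{Guarantees (Sections~\ref{sec:ident} and~\ref{sec:easy}):} We characterize identifiability, find the minimax entry-wise error under bounded noise within a factor of two, and prove efficient exact and stable recovery up to half the distance.
\item \textit{Lower bound (Section~\ref{sec:hard}):} Recovery is NP-hard as soon as one side reaches half the distance, however small a fixed fraction of its distance is corrupted on the other side.
\end{enumerate}

\section{PROBLEM SETUP}
\subsection{NOTATION AND PRELIMINARIES}
We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\infnorm{\cdot}$ for the largest absolute entry, and $\twonorm{\cdot}$ for the Euclidean or spectral norm. Each $F_\ell$ has full row rank $d_\ell\ge1$, and $r\ge1$. The entry $(i,j)$ is \textit{corrupted} if $S^*_{ij}\ne0$.

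\begin{remark}[\textbf{Noisy case: setup}]
More generally we allow $M=L^*+S^*+N^*$ with $\infnorm{N^*}\le\nu$. The noiseless case is $\nu=0$.
\end{remark}

Sensitivity to noise is measured by
\[
\omega(F_\ell,k)=\sup\bigl\{\infnorm{a}: a\in\F_\ell,\ \#\{i:|a_i|>1\}<k\bigr\}\ \ge 1 .
\]
The supremum is over a finite union of polyhedra, and all of them are bounded exactly when $k\le\Delta_\ell$. In that case it is finite and attained, and for all $a\in\F_\ell$ and $\eta\ge0$,
\begin{equation}
\label{eqn:ext}
\#\{i:|a_i|>\eta\}<k\quad\Longrightarrow\quad\infnorm{a}\le\omega(F_\ell,k)\,\eta .
\end{equation}

A \textit{maximum-volume basis} of a finite family of vectors is a basis of its span, chosen from the family, with the largest absolute determinant. By Cramer's rule, every member of the family is a combination of this basis with coefficients in $[-1,1]$ \citep{ak08}.

\subsection{ASSUMPTIONS}
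\label{sec:assume}
The algorithm receives $r$, a margin $\gamma\in(0,1/2)$ and positive integers $k_1,k_2$ such that:
\begin{enumerate}[nosep]
\item \textit{Feasibility:} $L^*=F_1^\top W^*F_2$ with $\rank(W^*)\le r$.
\item \textit{Sparsity below half the distance:} $z_\ell\le(\frac12-\gamma)k_\ell$ and $k_\ell\le\Delta_\ell$ for $\ell=1,2$.
\end{enumerate}
The distances need not be known. If $z_\ell\le(\frac12-\gamma)\Delta_\ell$, then $k_\ell=\max(1,\lceil z_\ell/(\frac12-\gamma)\rceil)$ is a valid choice. We put
\[
\delta=\min(k_1/n_1,\,k_2/n_2),\qquad \omega=\max\bigl(\omega(F_1,k_1),\,\omega(F_2,k_2)\bigr).
\]
The algorithm uses neither $\omega$ nor $\nu$.

\subsection{CORRUPTION RATE}
\label{sec:rate}
The incoherence assumption of \citet{nrt} says that unit vectors of the feature space have entries of size at most $\mu\sqrt{d/n}$. It implies $\Delta\ge n/(\mu^2d)$, so our rate always covers theirs. The group features of Example~\ref{eg:two} and Theorem~\ref{thm:main}(c) show that incoherence alone cannot yield more than order $n/d$, even at rank one. For features in general position, meaning that any $d$ columns of $F$ are independent, our rate is $(\frac12-\gamma)(n-d+1)$.

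No method that ignores the features comes close to this. Let $4$ divide $n$, and negate half the rows and half the columns of a matrix $L^*$ without zero entries. This preserves rank and incoherence, and changes two $\frac n2\times\frac n2$ blocks. Mixing the two matrices in a checkerboard pattern gives data within $n/4$ corruptions per row and column of both.

\subsection{ALGORITHM}
\label{sec:algo}
Let $s=\lceil C_0r^3/\gamma^3\rceil$ for a large absolute constant $C_0$, and let $D=4^s(s+1)^2$. Algorithm~\ref{alg} repeats a random trial, in the manner of sample consensus \citep{ransac}. It has two building blocks.
\begin{enumerate}
\item \textit{Anchors:} These are sequences $I\in[n_1]^s$ of rows and $J\in[n_2]^s$ of columns, together with tolerances $t_1,t_2\in\{0,\dots,s\}$.
\item \textit{Probes:} A probe of the entry $(i,j)$ is a tuple $\pi=(i,j,P,Q)$ with $P,Q\subseteq[s]$, $|P|\ge s-t_1$ and $|Q|\ge s-t_2$. It reads $M_{ij}$ and the vectors
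\[
x(\pi)=(M_{i,J_q})_{q\in Q},\qquad y(\pi)=(M_{I_p,j})_{p\in P}.
\]
Split $\R^D$ into one block of length $(s+1)^2$ for each pair $(P,Q)$. The \textit{lift} $\phi(\pi)\in\R^D$ lists the numbers
\[
\bigl(x(\pi),\ y(\pi),\ x(\pi)y(\pi)^\top,\ M_{ij}\bigr)
\]
in block $(P,Q)$ and is zero elsewhere. The probe is \textit{clean} if it reads no corrupted entry.
\end{enumerate}

\begin{algorithm}[t]
\caption{IRPCA-LSC: Inductive Robust PCA via Lifted Sample Consensus}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $F_1$, $F_2$, $r$, $\gamma$, $k_1$, $k_2$, number of trials $T$.
\FOR{each of $T$ independent trials}
\STATE Draw $I,J,t_1,t_2$ uniformly and independently.
\STATE Draw $m\in\{0,\dots,D\}$ uniformly, then independent uniform probes $\pi_1,\dots,\pi_m$ (the \textit{seeds}).
\STATE \textit{Accept} each entry that has a probe whose lift lies in $Z=\{\sum_lc_l\phi(\pi_l):|c_l|\le1\}$.
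\STATE In one pass, \textit{drop} the rows with more than $k_2/2$ unaccepted entries and the columns with more than $k_1/2$.
\IF{fewer than $\gamma k_1$ rows and fewer than $\gamma k_2$ columns are dropped (the trial \textit{survives})}
\STATE Let $\Omega$ be the set of accepted entries whose row and column are both kept.
\STATE Find $W\in\R^{d_1\times d_2}$ minimizing $\rho=\max_{(i,j)\in\Omega}|(M-F_1^\top WF_2)_{ij}|$.
\ENDIF
\ENDFOR
\RETURN $\widehat L=F_1^\top WF_2$ for the surviving trial with the least $\rho$.
\end{algorithmic}
\end{algorithm}

\subsection{COMPUTATIONAL COMPLEXITY}
\label{sec:cost}
Membership in $Z$ is a linear program whose size depends only on $r$ and $\gamma$. A trial therefore costs $O_{r,\gamma}(n_1n_2)$ arithmetic operations and one linear program in $d_1d_2+1$ variables. When $\nu=0$, only trials with $\rho=0$ matter, and this program becomes a linear system. The operation count is then independent of condition numbers, magnitudes and target accuracy.

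Theorem~\ref{thm:easy} uses $O((2/\delta)^{f(r,\gamma)})$ trials. If the distances are proportional to $n_1$ and $n_2$, as for features in general position with $d_\ell\le n_\ell/2$, we can take $\delta$ constant. The number of trials is then independent of the matrix size and of $d_1,d_2$. It is doubly exponential in $r/\gamma$, so the result concerns the limits of efficient computation and is not a practical method.

\section{ANALYSIS}
\subsection{PROOF OUTLINE}
For the algorithm, there are three ideas.
\begin{enumerate}[nosep]
\item \textit{Anchoring:} The row space of $L^*$ has dimension at most $r$ and inherits the distance of $\F_2$. A constant number of columns therefore suffices to correct almost every row.
\item \textit{Lifting:} The true values of $L^*$ on the anchors are real numbers, which cannot be guessed. But an entry of a low-rank matrix is a bilinear function of its row and column on the anchors. This relation is \emph{linear} in the lift, so it passes from clean seeds to their combinations without being known.
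\item \textit{Turning errors into erasures:} A row that is misread on the anchors is compared with a wrong vector of $\F_2$. It then has many unaccepted entries and is dropped. What remains is correct, and the features fill in the rest.
\end{enumerate}
For hardness, we give each row a single error whose position is a hash of a hidden symbol. At distance two, a row reveals nothing about that position.

Theorem~\ref{thm:main}(c) and the uniqueness in (b) follow from Claim~\ref{clm:ident}. Part (a) follows from Theorem~\ref{thm:easy}. The rest of (b) is Theorem~\ref{thm:hard}, after transposing if necessary.

\subsection{IDENTIFIABILITY}
\label{sec:ident}
\begin{claim}[\textbf{Statistical limit for every pair of feature matrices}]
\label{clm:ident}
For $\nu=0$, the data always determine $L^*$ if and only if $2z_1<\Delta_1$ or $2z_2<\Delta_2$. In that case let $\omega_*=\min_\ell\omega(F_\ell,2z_\ell+1)$. For every $\nu$ and $r$, the least worst-case error $\infnorm{\widehat L-L^*}$ of any estimator lies between $\omega_*\nu$ and $2\omega_*\nu$.
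\end{claim}
\begin{proof}
Take two admissible decompositions of the same $M$. Their low-rank parts differ by at most $2\nu$ outside $2z_1$ entries of each column, and outside $2z_2$ entries of each row. By Equation~\eqref{eqn:ext}, they differ by at most $2\omega_*\nu$ everywhere. This gives uniqueness and the upper bound.

For the lower bound, choose $a\in\F_1$ and $b\in\F_2$ with $\infnorm a=\infnorm b=\omega_*$, having at most $2z_1$ and $2z_2$ entries of size above $1$, respectively. These entries index a block $B$. The matrix $L'=(2\nu/\omega_*)ab^\top$ has norm $\infnorm{L'}=2\omega_*\nu$, and its entries outside $B$ have size at most $2\nu$. Color $B$ like a checkerboard. Let $M$ equal $L'$ on black cells, $0$ on white cells and $L'/2$ outside $B$. Both $L^*=0$ and $L^*=L'$ are consistent with $M$.

If $2z_\ell\ge\Delta_\ell$ for both $\ell$, take $a,b$ of minimum support and let $B$ be the support of $L'=ab^\top$. The same construction then needs no noise.
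\end{proof}

\subsection{TRACTABLE CASE}
\label{sec:easy}
In this section, $O(\cdot)$ hides factors depending only on $r$ and $\gamma$, and $L=L^*$.

\begin{theorem}[\textbf{Both sides below half the distance: exact and stable recovery}]
\label{thm:easy}
There is $f(r,\gamma)\le\exp(Cr^3/\gamma^3)$, with $C$ absolute, such that under the assumptions of Section~\ref{sec:assume}, Algorithm~\ref{alg} with $T\ge3(2/\delta)^{f(r,\gamma)}$ satisfies
\[
\infnorm{\widehat L-L^*}=O(\omega^5\nu)
\]
with probability at least $0.95$. In particular, $\widehat L=L^*$ when $\nu=0$. Enumerating all choices in Steps 3 and 4 gives the same guarantee deterministically, with $(n_1n_2)^{O(1)}\cdot O(1)$ trials.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:anchor} and~\ref{lem:seed} below, a trial has good anchors and clean seeds, and survives, with probability at least
\[
\Bigl(\frac{\delta^s}{2(s+1)}\Bigr)^2\cdot\frac1{2(D+1)(u+1)^D},\qquad\text{where } u=\Bigl\lceil\Bigl(\frac{12\cdot4^sD}{\gamma^2\delta^2}\Bigr)^2\Bigr\rceil .
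\]
This is at least $(\delta/2)^{f(r,\gamma)}$ for an $f$ of the stated size. Such a trial therefore occurs with probability at least $1-e^{-3}$, and always under enumeration. By Lemma~\ref{lem:sound}, $W^*$ has residual $O(\omega^3\nu)$ in that trial. The returned trial thus has $\rho=O(\omega^3\nu)$, and Lemma~\ref{lem:safe} completes the proof.
\end{proof}

\begin{lemma}[\textbf{Small residual implies small error}]
\label{lem:safe}
In every surviving trial, $\infnorm{F_1^\top WF_2-L}\le\omega^2(\rho+\nu)$.
\end{lemma}
\begin{proof}
The difference $E=F_1^\top WF_2-L$ has columns in $\F_1$ and rows in $\F_2$. At uncorrupted entries of $\Omega$ it has size at most $\rho+\nu$. A kept column has fewer than $k_1/2+\gamma k_1+z_1\le k_1$ other entries. By Equation~\eqref{eqn:ext}, all entries of $E$ in kept columns have size at most $\omega(\rho+\nu)$. Fewer than $k_2$ columns are dropped, so we can apply Equation~\eqref{eqn:ext} again, to each row.
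\end{proof}

Call row $i$ \textit{regular} if $(i,J_q)$ is corrupted for at most $t_2$ values of $q$. Call $(J,t_2)$ \textit{good} if:
\begin{enumerate}[label=(A\arabic*),nosep]
\item for every $\eta\ge0$ and every $b$ in the row space of $L$, if $|b_{J_q}|>\eta$ for at most $2t_2$ values of $q$, then $\infnorm b\le r\omega\eta$;
\item at most $\gamma k_1/3$ rows are irregular.
\end{enumerate}
Regular columns and good pairs $(I,t_1)$ are defined by transposition. The anchors are good if both pairs are.

\begin{lemma}[\textbf{Good anchors of constant size}]
\label{lem:anchor}
Each of $(J,t_2)$ and $(I,t_1)$ is good with probability at least $\delta^s/(2(s+1))$.
\end{lemma}
\begin{proof}
By symmetry we treat $J$. Fix a subspace $\mathcal V\subseteq\F_2$ that contains the row space of $L$ and has dimension between $1$ and $r$. Write its elements as $b=(\langle v_j,\theta\rangle)_j$ with $v_j,\theta\in\R^{\dim\mathcal V}$.

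We first pass to a subset of columns, as in the sparse certificates of \citet{ni}. Repeat $k_2$ times: remove a maximum-volume basis, possibly empty, from the remaining $v_j$. Let $J_0$ be the set of removed indices, so that $|J_0|\le rk_2$. We claim that
\begin{equation}
\label{eqn:cert}
b\in\mathcal V,\ \infnorm b>r\omega\quad\Longrightarrow\quad\#\{j\in J_0:|b_j|>1\}\ge k_2 .
\end{equation}
By Equation~\eqref{eqn:ext}, at least $k_2$ entries of such a $b$ exceed $r$ in size. If they all lie in $J_0$, we are done. Otherwise $|b_j|>r$ for some $j\notin J_0$. The vector $v_j$ is a combination of each removed basis, with at most $r$ coefficients in $[-1,1]$. So each of the $k_2$ bases contains an index where $|b|>1$. This proves Equation~\eqref{eqn:cert}. Since $\mathcal V\ne\{0\}$, it also shows that $p:=k_2/|J_0|$ lies in $[1/r,1]$.

With probability at least $\delta^s/(s+1)$, all of $J$ lies in $J_0$ and $t_2=\lfloor(1-\gamma)ps/2\rfloor$. Condition on this event. It suffices to show that (A1) and (A2) each hold with probability at least $3/4$.

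For a set system of VC dimension $h$, a sample of size $C'h/\epsilon^2$ estimates all measures within $\epsilon$ with probability at least $3/4$, where $C'$ is absolute \citep{lls}. The sets $\{j\in J_0:|b_j|>1\}$ are unions of two halfspaces, so their VC dimension is at most a constant times $r$. Take $\epsilon=\gamma/(2r)$. Each $b$ in Equation~\eqref{eqn:cert} then has $|b_{J_q}|>1$ for more than $(1-\gamma)ps\ge2t_2$ values of $q$. By scaling, this is (A1).

Let $p_i$ be the fraction of $J_0$ that is corrupted in row $i$. The row budget gives $p_i\le(\frac12-\gamma)p$, and the column budget gives $\sum_ip_i\le z_1\le k_1/2$. Row $i$ is irregular only if a $\mathrm{Binomial}(s,p_i)$ variable exceeds its mean by more than $\gamma ps/2$. By Chebyshev's inequality, the expected number of irregular rows is at most
\[
\sum_i\frac{4p_i}{\gamma^2p^2s}\le\frac{2r^2k_1}{\gamma^2s}\le\frac{\gamma k_1}{12}.
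\]
Markov's inequality gives (A2).
\end{proof}

\begin{lemma}[\textbf{A few seeds accept almost all clean entries}]
\label{lem:seed}
Let $\theta=\gamma^2\delta^2/(3\cdot4^s)$ and $u=\lceil(4D/\theta)^2\rceil$. Given good anchors, with probability at least $1/(2(D+1)(u+1)^D)$ all seeds are clean and the trial survives.
\end{lemma}
\begin{proof}
Say that a tuple of probes \textit{covers} $\pi$ if the set $Z$ built from it contains $\phi(\pi)$. Call a tuple \textit{useful} if its probes are clean and a uniform probe is clean but uncovered with probability at most $\theta$.

We use sample compression \citep{lw}. Draw $u$ independent uniform probes. A maximum-volume basis of the lifts of the clean ones gives a sub-tuple of at most $D$ clean probes that covers every clean probe drawn. A fixed sub-tuple of size at most $D$ has this property without being useful with probability at most $(1-\theta)^{u-D}$. There are at most $(u+1)^D$ such sub-tuples, and $(u+1)^De^{-\theta(u-D)}\le1/2$. So some sub-tuple is useful with probability at least $1/2$. By the union bound, for some $m\le D$ a uniform $m$-tuple is useful with probability at least $1/(2(u+1)^D)$. Step 4 picks this $m$ with probability $1/(D+1)$.

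Suppose the seeds are useful. There are at most $4^sn_1n_2$ probes, so at most $\gamma^2k_1k_2/3$ clean probes are uncovered. An uncorrupted entry in a regular row and a regular column has a clean probe. Call such an entry \textit{missed} if it is unaccepted. At most $\gamma^2k_1k_2/3$ entries are missed.

Apart from missed entries, a regular row has at most $z_2+\gamma k_2/3\le k_2/2-2\gamma k_2/3$ unaccepted ones. It is dropped only if it has more than $2\gamma k_2/3$ missed entries, which happens for at most $\gamma k_1/2$ rows. Including the irregular rows, at most $5\gamma k_1/6$ rows are dropped. The same argument applies to columns, so the trial survives.
\end{proof}

\begin{lemma}[\textbf{Retained entries are accurate}]
\label{lem:sound}
If the anchors are good and the seeds are clean, then $|M_{ij}-L_{ij}|=O(\omega^3\nu)$ for all $(i,j)\in\Omega$.
\end{lemma}
\begin{proof}
Write $\approx$ for equality up to $O(\omega^2\nu)$.

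\textit{Step 1: a bilinear formula.} Fix a pair $(P,Q)$ allowed in a probe, and let $K=(L_{I_p,J_q})_{p\in P,q\in Q}$. By (A1), $|b_j|\le r\omega\max_{q\in Q}|b_{J_q}|$ on the row space of $L$. By $\ell_1$--$\ell_\infty$ duality, there is $h_j\in\R^Q$ with $\onenorm{h_j}\le r\omega$ such that $b_j=\sum_qh_{jq}b_{J_q}$ on that space. Define $g_i\in\R^P$ in the same way for the column space. Then
\[
L_{ij}=g_i^\top Kh_j,\qquad (L_{i,J_q})_{q\in Q}=K^\top g_i,\qquad (L_{I_p,j})_{p\in P}=Kh_j .
\]
As in pseudoskeleton approximation \citep{gtz}, set the singular values of $K$ that are at most $\nu$ to zero, and let $G$ be the pseudoinverse of the result. Then $\twonorm{K-KGK}\le\nu$, and $\twonorm{KG}$, $\twonorm{GK}$ and $\nu\twonorm G$ are at most $1$.

Let $\pi=(i,j,P,Q)$ and $\pi'=(i',j',P,Q)$ be clean. Then $x(\pi)=K^\top g_i+w$ and $y(\pi')=Kh_{j'}+w'$ with $\twonorm w,\twonorm{w'}\le\sqrt s\,\nu$. Hence
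\begin{equation}
\label{eqn:bil}
x(\pi)^\top Gy(\pi')=g_i^\top KGKh_{j'}+w^\top GKh_{j'}+g_i^\top KGw'+w^\top Gw'\approx L_{ij'} .
\end{equation}

\textit{Step 2: accepted entries.} Let $(i,j)$ be accepted through $\pi=(i,j,P,Q)$. Restricting to block $(P,Q)$ gives $\phi(\pi)=\sum_lc_l\phi(\pi_l)$ with $|c_l|\le1$, summed over the seeds of the form $\pi_l=(i_l,j_l,P,Q)$. Put $\xi=\sum_lc_le_{i_l}$ and $\zeta=\sum_lc_le_{j_l}$. Both have $\ell_1$ norm at most $D$. We obtain
\begin{align}
M_{ij}=\sum_lc_lM_{i_lj_l}&\approx\sum_lc_l\,x(\pi_l)^\top Gy(\pi_l)\overset{(*)}{=}x(\pi)^\top Gy(\pi)\nonumber\\
&\overset{(**)}{=}\sum_{l,l'}c_lc_{l'}\,x(\pi_l)^\top Gy(\pi_{l'})\approx\xi^\top L\zeta ,\label{eqn:key}
\end{align}
where $(*)$ uses the coordinates $xy^\top$ of the lift, $(**)$ uses the coordinates $x$ and $y$, and both approximations use Equation~\eqref{eqn:bil}. The coordinates $x$ and $y$ also give
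\begin{equation}
\label{eqn:fit}
|(\xi^\top L)_{J_q}-M_{i,J_q}|\le D\nu\quad(q\in Q),\qquad |(L\zeta)_{I_p}-M_{I_p,j}|\le D\nu\quad(p\in P).
\end{equation}

\textit{Step 3: kept rows are read correctly.} Let $(i,j)\in\Omega$, with vectors $\xi,\zeta$ as above. Row $i$ need not be regular. Let $(i,j')$ be any accepted, uncorrupted entry of this row in a regular column, with vectors $\xi',\zeta'$.

By Equation~\eqref{eqn:fit}, $\xi^\top L$ and $\xi'^\top L$ agree within $2D\nu$ on all but $2t_2$ anchors. By (A1), they agree within $O(\omega\nu)$ everywhere. Since column $j'$ is regular, $L\zeta'$ and $Le_{j'}$ agree within $(D+1)\nu$ on all but $2t_1$ anchors, and hence within $O(\omega\nu)$ everywhere. With Equation~\eqref{eqn:key}, this gives
\[
L_{ij'}\approx M_{ij'}\approx\xi'^\top L\zeta'\approx(\xi'^\top L)_{j'}\approx(\xi^\top L)_{j'} .
\]
Row $i$ is kept, so this holds for all but $k_2/2+z_2+\gamma k_2/3<k_2$ indices $j'$. The vector $(\xi-e_i)^\top L$ lies in $\F_2$, so Equation~\eqref{eqn:ext} gives $\infnorm{(\xi-e_i)^\top L}=O(\omega^3\nu)$. Column $j$ is kept, so by symmetry $\infnorm{L(\zeta-e_j)}=O(\omega^3\nu)$. Therefore
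\[
\xi^\top L\zeta-L_{ij}=(\xi-e_i)^\top L\zeta+e_i^\top L(\zeta-e_j)=O(\omega^3\nu),
\]
and Equation~\eqref{eqn:key} completes the proof.
\end{proof}

\subsection{INTRACTABLE CASE}
\label{sec:hard}
\begin{theorem}[\textbf{One side at half the distance: NP-hardness at constant rank}]
\label{thm:hard}
For every $\alpha>0$ there is a constant $r$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers $L^*$ with probability $2/3$ on all noiseless instances of rank at most $r$ with $z_1\le\alpha\Delta_1$ and $z_2=\Delta_2/2$.
\end{theorem}

\begin{remark}
Repeating all rows, or all columns, equally often preserves the ratios $z_\ell/\Delta_\ell$, the rank and the feature dimensions. The theorem therefore also holds for square matrices with $d_1,d_2\le n^{0.01}$.
\end{remark}

Call a matrix \textit{one-hot} if each of its rows is a standard basis vector. We reduce from the following problem, whose hardness is proved in Appendix~\ref{sec:app}.

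\begin{lemma}[\textbf{Decoding a one-hot error}]
\label{lem:onehot}
For every $R\ge1$ there is a constant $q$ such that, unless $\mathrm{NP}=\mathrm{RP}$, the following problem has no randomized polynomial-time algorithm. The input is a rational basis of a space $\A$ of $m\times q$ matrices with zero row sums, and a rational $m\times q$ matrix $Y$. It is promised that every non-zero member of $\A$ has at least $Rm$ non-zero entries, and that $Y-E\in\A$ for a one-hot matrix $E$. The task is to find $E$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance of Lemma~\ref{lem:onehot} with $R\ge2/\alpha$. We may assume $\A\ne\{0\}$, since otherwise $E=Y$. Let $n_2=2q^2$. Index the rows by all pairs $(g,h)$ with $g\in[m]$ and $h:[q]\to[n_2]$, so that $n_1=mn_2^q$. Define a linear map by
\[
\Phi(A)_{(g,h),j}=\sum_{\sigma:\,h(\sigma)=j}A_{g\sigma},
\]
and set $M=\Phi(Y)$, $L^*=\Phi(Y-E)$ and $S^*=\Phi(E)$. Let $\F_1$ be the span of the columns of all $\Phi(A)$ with $A\in\A$. Let $\F_2$ consist of the vectors in $\R^{n_2}$ with sum zero.

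The matrix $M$ and bases of both spaces are computable in polynomial time. The columns and rows of $L^*$ lie in $\F_1$ and $\F_2$, and its rank is less than the constant $n_2$. The matrix $S^*$ determines $E$. It has $z_2=1$ non-zero per row and $z_1=n_1/n_2$ per column. Since $\Delta_2=2$, it remains to prove that $\Delta_1\ge Rn_1/(2n_2)$.

Every vector in $\F_1$ has the form
\[
a(g,h)=\sum_{\sigma\in[q]}A^{(h(\sigma))}_{g\sigma},\qquad A^{(1)},\dots,A^{(n_2)}\in\A .
\]
If all $A^{(j)}$ are equal, then $a=0$, because their row sums vanish. Otherwise, let $w_g$ be the number of $\sigma$ for which $A^{(j)}_{g\sigma}$ is not constant in $j$. The promise on $\A$ gives $\sum_gw_g\ge Rm$.

Fix $g$ and draw $h$ uniformly. The $q$ summands of $a(g,h)$ are independent. Let $p_\sigma$ be the probability that summand $\sigma$ differs from a fixed most likely value. Then $\sum_\sigma p_\sigma\ge w_g/n_2$. There are two cases.
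\begin{enumerate}[nosep]
\item Some $p_\sigma\ge q/n_2$. Conditioning on the other summands gives $\Pr[a(g,h)\ne0]\ge p_\sigma\ge w_g/n_2$.
\item Otherwise $\sum_\sigma p_\sigma\le q^2/n_2=1/2$. No summand differs from its most likely value with probability at least $1/2$. Exactly one differs with probability at least $\frac12\sum_\sigma p_\sigma$. The sum is constant on the first event and avoids that constant on the second. It is therefore non-zero throughout one of the two events.
\end{enumerate}
In both cases $\Pr[a(g,h)\ne0]\ge w_g/(2n_2)$. Summing over $g$, the vector $a$ has at least $n_2^q\cdot Rm/(2n_2)=Rn_1/(2n_2)$ non-zero entries.
\end{proof}

\section{CONCLUSION}
Against adversarial corruptions, the value of features is governed by their minimum distance. One side below half its distance makes the low-rank matrix unique. At bounded rank, two such sides make it efficiently computable, and in the worst case both are needed. Three questions remain open.
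\begin{enumerate}[nosep]
\item Can the running time in Theorem~\ref{thm:easy} be made polynomial in $r$ or in $1/\gamma$? Our lower bound does not cover growing rank or vanishing margin in the tractable region.
\item Theorem~\ref{thm:hard} uses specially built features. How much of the intermediate region is tractable when both feature matrices are in general position?
\item Our noise bound involves $\omega^5$, whereas the minimax error involves the smaller quantity $\omega_*$. What is the best error achievable in polynomial time?
\end{enumerate}

\appendix
\section{PROOFS: DECODING A ONE-HOT ERROR}
\label{sec:app}
We prove Lemma~\ref{lem:onehot}. As in \citet{dms}, we hide a witness in a code with many words of low weight in one coset. As in \citet{ak14} and \citet{bglr}, we use that tensors of high rank over a suitable code have large support. The treatment of low-rank functionals is a Boolean form of the flat-extension argument of \citet{cf}.

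We use three published facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item There is $\eta>0$ such that, for 3CNF formulas on $N$ variables each occurring in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates more than $5\eta N$ clauses \citep{feige}.
\item If two subsets of $\{0,1\}^N$ are at Hamming distance at least $\eta N$, the product of their densities is at most $e^{-\eta^2N}$. This follows from the inequality of \citet{mcd}, applied to the distance from one of the sets.
\item Give the elements of a finite set $X$ independent uniform weights in $[100|X|]$. Any fixed non-empty family of subsets of $X$ then has a unique lightest member with probability at least $0.99$ \citep{mvv}.
\end{enumerate}
Fix a formula as in (F1), with $N$ sufficiently large. Let $b\ge5$ be a constant chosen below, and put
\[
\Sigma=\{0,1\}^b,\qquad X=[N]\times\Sigma,\qquad c=2b+2,\qquad \epsilon=1/(64c).
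\]
A word $x\in\Sigma^N$ is represented by the indicator $\mathbf 1_x\in\{0,1\}^X$ of $\{(i,x_i):i\in[N]\}$.

\subsection{Sparse linear checks}
Draw an integer matrix $H$ with $7N$ rows and with columns indexed by $X$. In the first $N$ rows, each column is a sum of $c$ independent uniform standard basis vectors. In the other $6N$ rows, the entries are independent Bernoulli variables with mean $p=b/(\epsilon N)$.

\begin{lemma}
\label{lem:H}
With probability at least $0.98$:
\begin{enumerate}[label=(H\arabic*),nosep]
\item every non-zero real vector in $\ker H$ has more than $\epsilon N$ non-zero entries;
\item no $b$-dimensional subspace of $\ker H$ is supported on $2N$ coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements are lower bounds on ranks of sets of columns. It suffices to prove them modulo $2$.

A set of $w\le\epsilon N$ columns sums to zero modulo $2$ in the first $N$ rows only if at least half of its $cw$ random basis vectors repeat an earlier one. This has probability at most $2^{cw}(cw/N)^{cw/2}$. There are at most $(e2^bN/w)^w$ such sets. The product of these bounds is
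\[
\bigl(4ec\,2^b(4cw/N)^b\bigr)^w\le(4ec\,8^{-b})^w ,
\]
whose sum over $w\ge1$ is below $0.01$. This proves (H1).

Now fix a $b$-dimensional binary subspace $\mathcal U$ whose non-zero vectors have weight above $\epsilon N$. A Bernoulli row annihilates it with probability
\[
2^{-b}\sum_{v\in\mathcal U}(1-2p)^{|v|}\le2^{-b}+e^{-2b}\le2^{1-b},
\]
where $|v|$ is the weight of $v$. At most $\binom{2^bN}{2N}2^{2bN}\le2^{(4b+2)N}$ such subspaces are supported on $2N$ coordinates. Given the first part, (H2) fails with probability at most $2^{(8-2b)N}$.
\end{proof}

\subsection{A polynomial system with a unique solution}
Draw $x^0\in\Sigma^N$, $u\in\{0,1\}^N$ and $w\in[100|X|]^X$ uniformly and independently, and put $h=H\mathbf 1_{x^0}$. For $\beta\in[b]$, let $x^{(\beta)}\in\{0,1\}^N$ list the $\beta$-th bits of the symbols of $x$. Each bit of $x^{(\beta)}\oplus u$ is a linear function of $\mathbf 1_x$. So the number of clauses violated by this assignment is a polynomial $V_\beta(\mathbf 1_x)$ of degree at most three.

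For $\beta\in[b]$ and integers $0\le v\le5\eta N$ and $0\le w_0\le100|X|N$, consider the following system in $y\in\R^X$:
\begin{equation}
\label{eqn:sys}
y_\chi^2=y_\chi\ \ (\chi\in X),\qquad \sum_{\sigma\in\Sigma}y_{i\sigma}=1\ \ (i\in[N]),\qquad Hy=h,\qquad V_\beta(y)=v,\qquad \langle w,y\rangle=w_0 .
\end{equation}
There are polynomially many systems. For a negative instance of (F1), none has a solution.

\begin{lemma}
\label{lem:unique}
For a suitable constant $b$ and every satisfiable formula, with probability at least $0.9$, (H1) and (H2) hold and one of these systems has exactly one solution.
\end{lemma}
\begin{proof}
The expectation of $\onenorm h$ is $(c+6b/\epsilon)N$, which is at most an absolute constant times $b^2N$. With probability $0.99$, $\onenorm h$ is at most $100$ times its expectation. The number of non-negative integer vectors of length $7N$ obeying this bound is at most $b^{C_1N}$, with $C_1$ absolute.

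Let $\mathcal W=\{x:H\mathbf 1_x=h\}$. Given $H$, the probability that $h$ is one of these vectors and $|\mathcal W|<2^{bN}b^{-2C_1N}$ is at most $b^{-C_1N}$. So $|\mathcal W|\ge2^{bN}b^{-2C_1N}$ with probability at least $0.98$. In that case, for some $\beta$, the set $\{x^{(\beta)}:x\in\mathcal W\}$ has density at least $b^{-2C_1N/b}$.

Choose $b$ with $2C_1\ln b\le\eta^2b/2$. By (F2), all but a fraction $e^{-\eta^2N/2}$ of the cube lies within distance $\eta N$ of that set. If $a$ is a satisfying assignment, then $a\oplus u$ is uniform. So with probability at least $0.99$, some $x\in\mathcal W$ has $x^{(\beta)}\oplus u$ within distance $\eta N$ of $a$. This assignment violates $v\le5\eta N$ clauses.

Apply (F3) to the words of $\mathcal W$ with $V_\beta=v$, and let $w_0$ be their least weight. Together with Lemma~\ref{lem:H}, the failure probabilities sum to less than $0.1$.
\end{proof}

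\subsection{From uniqueness to large distance}
Assume (H1) and (H2), and fix a system~\eqref{eqn:sys} with a unique solution $y^*$. Write its equations as $P(y)=0$. Let $\M_t$ be the space of linear functionals $\Lambda$ on polynomials of degree at most $t$ such that $\Lambda(Pg)=0$ whenever $P$ is one of these equations and $\deg P+\deg g\le t$. It contains evaluation at $y^*$. Call $\Lambda$ \textit{spurious} if it is not a multiple of this evaluation. Define
\[
\wt(\Lambda)=\#\{(\chi_1,\dots,\chi_t)\in X^t:\Lambda(y_{\chi_1}\cdots y_{\chi_t})\ne0\}.
\]

\begin{lemma}
\label{lem:lift}
For $t\ge b+3$, every spurious $\Lambda\in\M_t$ has $\wt(\Lambda)\ge2^{t-b-3}\epsilon^{b+3}N^t$.
\end{lemma}
\begin{proof}
For $t\ge1$, the \textit{slices} $\Lambda_\chi(g)=\Lambda(y_\chi g)$ belong to $\M_{t-1}$, and $\wt(\Lambda)=\sum_\chi\wt(\Lambda_\chi)$. For $\deg g\le t-1$, let $\psi(g)=(\Lambda(y_\chi g))_{\chi\in X}$. The linear equations of the system give
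\begin{equation}
\label{eqn:psi}
\sum_\sigma\psi(g)_{i\sigma}=\Lambda(g)\quad(i\in[N]),\qquad H\psi(g)=\Lambda(g)h .
\end{equation}

\textit{Non-zero functionals.} If $\Lambda\ne0$, then some $\psi(g)\ne0$. Otherwise $\Lambda$ would vanish on all non-constant monomials, and on $1$ by Equation~\eqref{eqn:psi}. If $\Lambda(g)\ne0$, then $\psi(g)$ has at least $N$ non-zero entries. If $\Lambda(g)=0$, it has more than $\epsilon N$ by (H1). So at least $\epsilon N$ slices are non-zero. By induction from $t=0$, every non-zero $\Lambda\in\M_t$ has $\wt(\Lambda)\ge(\epsilon N)^t$. This proves the lemma for $t=b+3$.

\textit{Spurious functionals.} It remains to show that, for $t\ge b+4$, a spurious $\Lambda$ has at least $2N$ spurious slices. Consider
\[
\mathcal C=\{\psi(g):\deg g\le t-1,\ \Lambda(g)=0,\ g(y^*)=0\}\subseteq\ker H .
\]
If a member of $\mathcal C$ is non-zero at $\chi$, then $\Lambda_\chi$ is non-zero on a polynomial vanishing at $y^*$, so it is spurious. If $\dim\mathcal C\ge b$, we are done by (H2).

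Suppose instead that $\dim\mathcal C<b$. Then $\psi$ has rank at most $b+1$, so the slices span a space of dimension at most $b+1$. Let $B\subseteq X$ index a basis among them. There are linear forms $\ell_\chi$ in the variables of $B$, with $\ell_\chi=y_\chi$ for $\chi\in B$, such that $\Lambda(y_\chi g)=\Lambda(\ell_\chi g)$ whenever $\deg g\le t-1$. Replacing one factor of a monomial at a time gives $\Lambda(f)=\Lambda(f\circ\ell)$ whenever $\deg f\le t$.

For $a\in\{0,1\}^B$, let $I_a$ be its multilinear indicator polynomial, of degree $|B|\le b+1$. The equations $y_\chi^2=y_\chi$ reduce $f\circ\ell$, without raising its degree, to its multilinear interpolant $\sum_af(\ell(a))I_a$. Hence
\[
\Lambda(f)=\sum_{a\in\{0,1\}^B}\Lambda(I_a)\,f(\ell(a))\qquad(\deg f\le t).
\]
For an equation $P$, take $f=PI_a$, which has degree at most $b+4\le t$. This gives $0=\Lambda(I_a)P(\ell(a))$. So $\Lambda(I_a)\ne0$ forces $\ell(a)$ to solve the system, that is, $\ell(a)=y^*$. Then $\Lambda$ is a multiple of evaluation at $y^*$, a contradiction.
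\end{proof}

\subsection{Proof of Lemma~\ref{lem:onehot}}
\begin{proof}
Choose a constant $t\ge b+3$ with $2^{t-b-3}\epsilon^{b+3}\ge R$, and put $m=N^t$ and $q=|\Sigma|^t$. The \textit{table} of $\Lambda\in\M_t$ is the $m\times q$ matrix with entry $\Lambda(y_{i_1\sigma_1}\cdots y_{i_t\sigma_t})$ in row $(i_1,\dots,i_t)$ and column $(\sigma_1,\dots,\sigma_t)$. It has $\wt(\Lambda)$ non-zero entries, and each of its rows sums to $\Lambda(1)$.

For each system~\eqref{eqn:sys}, define $\M_t$ by the same linear conditions. Let $\A$ be the space of tables with $\Lambda(1)=0$, and let $Y$ be a table with $\Lambda(1)=1$, skipping the system if there is none. Both are found in polynomial time by rational linear algebra. Run the supposed algorithm on $(\A,Y)$, stopping it at its time bound. Read a word $x$ from the rows $(i,\dots,i)$ of its output, and accept if $\mathbf 1_x$ solves the system.

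A negative instance of (F1) is never accepted. For a satisfiable formula, consider the system given by Lemma~\ref{lem:unique}. Every non-zero $\Lambda$ with $\Lambda(1)=0$ is spurious, so Lemma~\ref{lem:lift} gives the promise on $\A$. The table $E$ of evaluation at $y^*$ is one-hot, and $Y-E\in\A$. The algorithm thus returns $E$ with probability at least $2/3$, and we accept with overall probability at least $0.6$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
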